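# Spectral Concentration of Weight Matrices under Batch-Dependent Gradient Noise, with Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Qi, Shi and Gao (2023) observed that the non-zero singular values of key matrices in MLP blocks stay comparable during training, and used this to explain activation sparsity. They proved it at initialization and left open the case of stochastic training, where the noise depends on all earlier batches. We prove it for every training process with weight decay whose noise has bounded anisotropy $\kappa$ and whose mean gradient is bounded in operator norm. Neither bound needs to be small, and the dependence on the past is arbitrary. We also determine what this dependence costs. For an $n\times d$ matrix with $\delta=1-d/n$, independent entries give a least singular value of order $\delta$. Under batch dependence, the worst case at a typical step is of exact order $\delta^{\pi/\arccos(-1/\kappa)}$, and the worst case at a prescribed step is $\delta^{\Theta(\sqrt\kappa)}$. Updates of rank two attain both. For sample gradients of rank one, as in pure MLPs, the order $\delta$ is restored at typical steps up to logarithms.

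## 1 Introduction

Peng et al. (2023) explain activation sparsity through flat minima. One of their bounds controls $\eta^\top KK^\top\eta$, where $K\in\mathbb R^{n\times d}$ is the key matrix of an MLP block and $\eta$ is the gradient with respect to the pre-activations. To pass from this quantity to $\eta$, they need *spectral concentration*: the largest and smallest non-zero singular values of $K$ should have a bounded ratio.

For later training they introduce the Batch Dependence Model, in which the samples of a batch are independent given the past but their law depends on earlier batches. They write the accumulated update as a product of two large matrices and bound a regularized spectral average of each factor. The spectrum of $K$ itself is left open. The obstacle is feedback: the noise covariance can follow the current singular vectors of $K$, so the entries of $K$ have no usable independence.

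We resolve the problem under a two-sided bound on the conditional noise covariance. With $K$ scaled to have bounded norm, the results are as follows.

| Setting | Worst-case least singular value |
|---|---|
| Independent entries (classical) | $\delta$ |
| Batch dependence, every step | $\delta^{\Theta(\sqrt\kappa)}$ |
| Batch dependence, typical step | $\delta^{\gamma}$, with $\gamma=\pi/\arccos(-1/\kappa)$ |
| Rank-one sample gradients, typical step | $\delta$, up to logarithms |

The exponent $\gamma$ increases from $1$ to $2$ with $\kappa$, and equals $3/2$ at $\kappa=2$. The paper is organized as follows:

- In Section 3, we define the training process;
- In Sections 4.1 and 4.2, we describe the mechanism and compute the drift of functions of the singular values;
- In Section 4.3, Theorem 1 bounds the condition number at every step, independently of the dimension;
- In Section 4.4, Theorem 2 gives the exponent $\gamma$ at typical steps;
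- In Section 4.5, Theorem 3 shows that both exponents are optimal;
- In Section 4.6, we treat pure MLPs and mini-batch SGD with large steps.

To summarize, bounded anisotropy keeps a rectangular weight matrix well conditioned under any feedback, but feedback changes the exponents of random matrix theory.

## 2 Related Works

Aarts et al. (2024) and Olsen et al. (2025) describe weight spectra by Dyson Brownian motion. The main results of Olsen et al. assume isotropic noise, and they name anisotropic noise as a direction for future work. Peng et al. (2026) develop the connection between flatness and sparsity further.

For i.i.d. entries, the order $\delta$ is due to Bai and Yin (1993) and Rudelson and Vershynin (2009). Later work treats variance profiles (Cook, 2018), decaying correlations (Alt et al., 2020) and deterministic shifts (Hu et al., 2026). In these models the structure of the noise is fixed in advance. Here it is chosen again after every update.

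In fixed dimension, controlling the variance of a martingale is known to produce anomalous small-ball exponents (Gurel-Gurevich et al., 2014; Armstrong and Zeitouni, 2016). Our results concern the spectrum of a matrix, and their constants do not depend on its size.

Several tools are borrowed. The edge potential is the barrier of Batson, Spielman and Srivastava (2012), applied to random matrices by Srivastava and Vershynin (2013). The iteration over scales is in the style of De Giorgi. Fourier analysis of hyperbolic kernels follows Bhatia and Parthasarathy (2000). Our extremal configuration solves the saddle-point equation of the $O(\mathsf n)$ matrix model with $\mathsf n=-2/\kappa$, where arccosine exponents are classical (Kostov, 1989; Eynard and Zinn-Justin, 1992). What we prove is that this exponent is the worst among all adapted noises.

## 3 Preliminary

### 3.1 Notation

Let $n>d$ and $\delta=1-d/n$. The case $n<d$ follows by transposition. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $x_\pm=\max(\pm x,0)$. The singular values of $K\in\mathbb R^{n\times d}$ are $s_1\le\dots\le s_d$. Mirsky's inequality states that $|s(K)-s(K')|\le|K-K'|$. Put
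$$N_K(z)=\frac1n\#\{i:s_i\le z\},\qquad G_K(z)=\frac1n\sum_i\frac1{s_i+z}.$$
For $\theta,z\in(0,1]$, a dyadic splitting gives
$$\frac1n\sum_i(s_i+z)^{-\theta}\le 2+2\sum_{j\ge0:\,2^jz\le1}(2^jz)^{-\theta}N_K(2^jz).\tag{1}$$

Fix $\kappa>1$ and $b\ge1$, and set
$$\alpha=\frac2\pi\arcsin\frac1\kappa,\qquad \beta=\frac{1+\alpha}2=\frac{\arccos(-1/\kappa)}\pi,\qquad\gamma=\frac1\beta .$$
Then $0<\alpha<\beta<1$ and $\kappa\alpha\le1$. Positive constants $c,C$ depend only on $\kappa$, $b$ and, where one is specified, a failure probability $\varepsilon$.

### 3.2 Training under Batch Dependence

**Definition 1 (Training process).** A training process is an adapted sequence
$$K_{k+1}=(1-h)K_k+hB_k+\xi_k,$$
where $B_k$ is known at step $k$ and $\|K_0\|,\|B_k\|\le b$. With $\mathbb E_k$ denoting expectation given the past, we require $\mathbb E_k\xi_k=0$ and
$$\frac hn|X|^2\le\mathbb E_k\langle X,\xi_k\rangle^2\le\kappa\frac hn|X|^2\qquad\text{for all }X\in\mathbb R^{n\times d}.\tag{2}$$
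The process has *small steps* if $h\le\rho^4$ and $|\xi_k|\le\rho^4$, where $\rho=n^{-C}$ for a sufficiently large constant $C$.

Here $h$ is the learning rate times the weight decay, $B_k$ is the rescaled negative full-batch gradient, and $\xi_k$ is the gradient noise. Both $B_k$ and the law of $\xi_k$ may depend on the history of the whole network. We assume small steps until Corollary 1. In every proof, $\rho$ is chosen last.

### 3.3 Derivatives of Singular Values

Suppose that $K$ has distinct positive singular values, with full singular frames $U,V$. Put $E_{ij}=Ue_ie_j^\top V^\top$. The *singular basis* at $K$ is the orthonormal basis consisting of
$$E_{ii},\qquad S_{ij}=\frac{E_{ij}+E_{ji}}{\sqrt2},\qquad A_{ij}=\frac{E_{ij}-E_{ji}}{\sqrt2}\quad(i<j\le d),\qquad E_{li}\quad(l>d).$$
Let $F(K)=f(s(K))$ with $f$ smooth, and let $p_i=\partial_if$. Standard second-order perturbation theory gives $\nabla F=\sum_ip_iE_{ii}$ and a block diagonal Hessian. Its block on the span of the $E_{ii}$ is $D^2f$. The matrices $S_{ij},A_{ij},E_{li}$ are eigenvectors, with respective eigenvalues
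$$\frac{p_i-p_j}{s_i-s_j},\qquad\frac{p_i+p_j}{s_i+s_j},\qquad\frac{p_i}{s_i}.\tag{3}$$

## 4 Spectral Concentration during Stochastic Training

### 4.1 Illustration

By (3), noise exerts three forces. Noise along $S_{ij}$ pushes $s_i$ and $s_j$ apart, and so pushes the smaller one toward zero. Noise along $A_{ij}$ pushes both away from zero. Noise along the $n-d$ extra rows also pushes away from zero.

Feedback can amplify the first force by $\kappa$. The extra rows then cannot resist the combined pressure of all $d$ singular values. We therefore work scale by scale. The second force makes singular values rare near zero, and once they are rare enough the third force expels the remaining ones.

### 4.2 Drifts of Spectral Potentials

Define the drift of $F$ at step $k$ by
$$\mathcal A_kF(K)=\langle\nabla F(K),B_k-K\rangle+\frac1{2h}\mathbb E_kD^2F(K)[\xi_k,\xi_k],$$
and put
$$I(s;p)=\sum_{i<j}\Big(\kappa\frac{p_i-p_j}{s_i-s_j}+\frac{p_i+p_j}{s_i+s_j}\Big)+(n-d)\sum_i\frac{p_i}{s_i}.$$
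Drift estimates are stated at matrices with distinct positive singular values, which form a set of full measure.

**Lemma 1 (Drift of a concave potential).** If $f$ is symmetric, concave and coordinatewise nondecreasing, then
$$2n\,\mathcal A_kF\ge\kappa\operatorname{tr}D^2f+I(s;p)-2n\sum_ip_i(b+s_i).$$

*Proof.* The block $D^2f$ and the first eigenvalue in (3) are nonpositive, so we apply the upper bound in (2) to them. The other eigenvalues are nonnegative, so we apply the lower bound. Finally, $|\langle E_{ii},B_k\rangle|\le b$. ∎

Since $n-d\ge1$, the terms of $I$ without the factor $\kappa$ sum, for $p\ge0$, to at least
$$\sum_{i,j}\frac{p_i}{s_i+s_j}+\frac{n-d}2\sum_i\frac{p_i}{s_i}.\tag{4}$$

Call $F$ *admissible* if it is Lipschitz and, on the full-rank matrices, is $C^2$ with Hessian bounded below. The next two lemmas convert drifts into statements about the process. They are proved in Appendix A.

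Let $Z$ be independent of the process, with i.i.d. entries $\rho\zeta/n$, where $\zeta$ has a fixed smooth density supported in $[-1,1]$. Thus $|Z|\le\rho$. For $T\ge1/h$, let $\tau$ be an independent uniform step in $\{0,\dots,T-1\}$, and put $\hat K=K_\tau+Z$. Set $R=b+12\sqrt\kappa$.

**Lemma 2 (Norms and time averages).** For every $k$, we have $\mathbb E|K_k|^2\le Cd$ and $\mathbb P(\|K_k\|>R)\le e^{-n}$. If $F$ is admissible and $n^2$-Lipschitz, then
$$\mathbb E\,\mathcal A_\tau F(\hat K)\le\mathbb E\big(F(K_T)-F(K_0)\big)_++1.\tag{5}$$

**Lemma 3 (Reaching and holding a level).** Let $F\ge-2$ be admissible and $n^C$-Lipschitz. Let $a\in[n^{-C},1]$, $\mu\in[n^{-C},n^C]$ and $l\le2-a$, and let $\mathcal G\subseteq\{\|K\|\le R\}$. Suppose that, for every $k$,
$$\mathcal A_kF\ge2\kappa\mu\quad\text{and}\quad|\nabla F|^2\le\mu$$
at almost every matrix that is within distance $\rho$ of $\mathcal G$ and has $F\le l+4a$. Fix $k_0$. Except with probability $2T^2e^{-na/4}$, if $K_k\in\mathcal G$ for all $k\in[k_0,T]$, then $F(K_k)\ge l$ for all $k\in[k_0+16/(\mu h),T]$.

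### 4.3 Spectral Concentration at Every Step

The first potential is a soft count of the singular values below $z$.

**Lemma 4 (Bulk potential).** Put $x_i=s_i/z$, $w_i=1/(1+x_i^2)$ and
$$\Phi_z=\frac1n\sum_i\operatorname{arccot}x_i,\qquad u=\frac1n\sum_ix_iw_i,\qquad v=\frac1n\sum_iw_i .$$
Then $-\Phi_z$ is admissible, $|\nabla\Phi_z|^2\le v/(nz^2)$, and
$$\mathcal A_k(-\Phi_z)\ge\frac v{z^2}\Big(\frac{v^2}{4u}-\kappa u\Big)-\frac{bv}z-u,\tag{6}$$
$$v\le\Phi_z\le u+\pi v,\qquad u\le2(\Phi_{2z}-\Phi_z),\qquad zG_K(z)\le\Phi_z.\tag{7}$$

*Proof.* Here $p_i=w_i/(nz)$, which gives the gradient bound. Also
$$\frac{p_i-p_j}{s_i-s_j}=-\frac{(x_i+x_j)w_iw_j}{nz^2},$$
and the right side at $i=j$ equals $\partial_i^2f$. These quantities are bounded, so $-\Phi_z$ is admissible. Their sum over $i\le j$ is at least $-2nuv/z^2$. By $w_j\le1$ and Jensen's inequality,
$$\sum_{i,j}\frac{p_i}{s_i+s_j}\ge\frac1{nz^2}\sum_{i,j}\frac{w_iw_j}{x_i+x_j}\ge\frac{nv^3}{2uz^2}.$$
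Lemma 1 and (4) now give (6).

For $t=\operatorname{arccot}x$ we have $\sin^2t\le t\le\sin t\cos t+\pi\sin^2t$ and $t\ge\sin t\ge1/(1+x)$. This proves the first and last parts of (7). For the middle part, integrate $\partial_y\Phi_y=u(y)/y\ge zu(z)/y^2$ over $y\in[z,2z]$. ∎

The second potential detects a single small singular value. For $\varphi>0$, let $\ell_\varphi$ be the least eigenvalue of $\operatorname{diag}(s)-\mathbf 1\mathbf 1^\top/(n\varphi)$. Equivalently, it is the unique $\ell<s_1$ with $\sum_i(s_i-\ell)^{-1}=n\varphi$. Put
$$r_i=\frac1{s_i-\ell_\varphi},\qquad p_i=\frac{r_i^2}{\sum_jr_j^2},\qquad\bar s=\sum_ip_is_i,\qquad\Lambda_\varphi=\varphi\ell_\varphi .$$
The eigenvalue description shows that $\ell_\varphi$ is concave in $s$, with gradient $p$. It also shows that $\Lambda_\varphi$ is concave in $\varphi$, with derivative $\bar s$. Moreover,
$$-1\le\Lambda_\varphi\le\varphi s_1,\qquad G_K(z)\le\varphi\ \Longrightarrow\ \Lambda_\varphi\ge-\varphi z.\tag{8}$$

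**Lemma 5 (Edge potential).** The function $\ell_\varphi$ is admissible and $1$-Lipschitz, and
$$\mathcal A_k\ell_\varphi\ge\frac{\delta+(\Lambda_\varphi)_-}{4\bar s}-2\kappa\varphi-b-\bar s.\tag{9}$$

*Proof.* Differentiating $\sum_ir_i=n\varphi$ twice gives
$$D^2f[e,e]=-2\sum_ip_ir_i\big(e_i-\langle p,e\rangle\big)^2,$$
so $\operatorname{tr}D^2f\ge-4\sum_ip_ir_i$. Also $(p_i-p_j)/(s_i-s_j)=-(p_ir_j+p_jr_i)$. Since $\sum_i p_i=1$ and $r_i\le n\varphi$, the function is $1$-Lipschitz and admissible. The terms of Lemma 1 with the factor $\kappa$ total at least $-4\kappa n\varphi$.

Let $D=(\sum_ir_i)^2/\sum_ir_i^2$. Then $D=n\varphi(\bar s-\ell_\varphi)\ge n(\Lambda_\varphi)_-$. By Cauchy–Schwarz, $\sum_j1/(s_i+s_j)\ge D/(s_i+\bar s)$. Jensen's inequality therefore bounds (4) below by $(D+n-d)/(2\bar s)$. Lemma 1 gives (9). ∎

**Theorem 1 (Spectral concentration at every step).** For every $T\ge1$, with probability at least $1-CnT^2e^{-c(n-d)}$,
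$$c\,\delta^{140\sqrt\kappa}\le s_1(K_k)\le s_d(K_k)\le b+12\sqrt\kappa\qquad\text{for all }C/h\le k\le T.$$

The initial matrix may be singular, so the theorem covers the re-emergence of spectral concentration as well as its maintenance.

*Proof.* We may assume $n-d\ge160\kappa$, since otherwise the claim is vacuous for large $C$. Lemma 2 gives the upper bound. For the lower bound we apply Lemma 3 repeatedly. Each time, $\mathcal G$ consists of the matrices of norm at most $R$ that satisfy the previous level.

*Thinning the bulk.* Set
$$\theta=\frac1{200\sqrt\kappa},\qquad\nu_j=2(1-\theta)^j,\qquad z_j=\frac{2^{-j}}{200b},$$
and let $J$ be the first index with $\nu_J\le\delta$. Level $j$ is the statement $\Phi_{z_j}\le\nu_j$. Level $0$ always holds.

For $1\le j\le J$, write $z=z_j$ and $\nu=\nu_{j-1}>\delta$. Take $F=-\Phi_z$, $l=-\nu_j$ and $a=\theta\nu$. At the matrices considered in Lemma 3, $\Phi_{2z}\le\nu+a$ and $\Phi_z\ge\nu-5a$. Hence (7) gives $u\le12\theta\nu$ and $\nu/4\le v\le2\nu$, so
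$$\frac{v^2}{4u}-\kappa u\ge\Big(\frac1{768\theta}-12\kappa\theta\Big)\nu\ge\frac\nu5 .$$
Since $\nu/z\ge400b$, (6) yields
$$\mathcal A_kF\ge\frac{\nu^2}{20z^2}-\frac{3b\nu}z\ge\frac{\nu^2}{40z^2}.$$
Take $\mu=\nu^2/(80\kappa z^2)$. Then $|\nabla F|^2\le2\nu/(nz^2)\le\mu$, because $n\nu\ge160\kappa$. Lemma 3 establishes level $j$. Since $J\le1+\theta^{-1}\log(2/\delta)$, we have $z_J\ge c\delta^{140\sqrt\kappa}$.

*Opening the gap.* Put $\varphi_0=\delta/z_J\ge b$. By (7) and (8), level $J$ implies $\Lambda_{\varphi_0}\ge-\delta$. Now set $a=\delta/(288\kappa)$ and $\varphi_j=2^j\varphi_0$. The new level $j$ is $\Lambda_{\varphi_j}\ge-\delta+ja$.

Take $\varphi=\varphi_j$, $F=\Lambda_\varphi$ and $l=-\delta+ja$. At the matrices considered in Lemma 3, $\Lambda_{\varphi/2}\ge l-2a$ and $\Lambda_\varphi\le l+4a$. Concavity in $\varphi$ gives $\varphi\bar s\le12a$. Then (9) gives
$$\mathcal A_k\ell_\varphi\ge6\kappa\varphi-2\kappa\varphi-2\varphi\ge2\kappa\varphi .$$
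Lemma 3 applies with $\mu=\varphi^2$. At $j=\lceil576\kappa\rceil$ we obtain $\Lambda_{\varphi_j}\ge\delta$, and hence $s_1\ge\delta/\varphi_j=2^{-j}z_J$.

We used $O(\log n)$ levels, each with $a\ge c\delta$. The waiting times $16/(\mu h)$ form two geometric series, with total at most $C/h$. A union bound finishes the proof. ∎

### 4.4 The Exponent at Typical Steps

The exponent $\gamma$ comes from the following inequality. It holds for every configuration of singular values.

**Lemma 6 (Critical kernel).** Let $z>0$, $X_i=s_i+z$ and $p_i=X_i^{-\alpha}$. Then
$$I(s;p)-\kappa\alpha\sum_iX_i^{-1-\alpha}\ge\frac{n^2}2\,\frac{N_K(z)^2}{(2z)^{2\beta}} .$$

*Proof.* For $x,y>0$ and $t=\frac12\log(x/y)$, consider
$$\mathcal K(x,y)=\kappa\frac{x^{-\alpha}-y^{-\alpha}}{x-y}+\frac{x^{-\alpha}+y^{-\alpha}}{x+y}=(xy)^{-\beta}\Big(\frac{\cosh\alpha t}{\cosh t}-\kappa\frac{\sinh\alpha t}{\sinh t}\Big),$$
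extended continuously to $x=y$. We use the classical integrals (Gradshteyn and Ryzhik, §3.981)
$$\int_{\mathbb R}\frac{\cosh\alpha t}{\cosh t}e^{\mathrm iqt}dt=\frac{2\pi\cos\frac{\pi\alpha}2\cosh\frac{\pi q}2}{\cosh\pi q+\cos\pi\alpha},\qquad\int_{\mathbb R}\frac{\sinh\alpha t}{\sinh t}e^{\mathrm iqt}dt=\frac{\pi\sin\pi\alpha}{\cosh\pi q+\cos\pi\alpha}.$$
The Fourier transform of the bracket is thus a positive multiple of
$$\cosh\frac{\pi q}2-\kappa\sin\frac{\pi\alpha}2=\cosh\frac{\pi q}2-1\ge0 .$$
So $\mathcal K$ is positive semi-definite.

Writing the sum over $i<j$ as half the full sum minus half its diagonal, the left side of the lemma equals
$$\frac12\sum_{i,j}\mathcal K(X_i,X_j)+\frac12\sum_{i,j}\frac{2z(p_i+p_j)}{(s_i+s_j)(X_i+X_j)}+\sum_ip_i\Big(\frac{n-d-\frac12}{s_i}-\frac{\kappa\alpha}{2X_i}\Big).$$
The first sum is nonnegative. So is the last, because $\kappa\alpha\le1$. In the middle sum, each pair with $s_i,s_j\le z$ contributes at least $(2z)^{-1-\alpha}$. ∎

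This lemma will bound the number of small singular values. The next one removes outliers.

**Lemma 7 (From the bulk to the edge).** Let $0<z\le\delta$ and $A\ge1$, and suppose $\mathbb EG_{\hat K}(z)\le A\delta/z$. For every $\varepsilon\in(0,1)$, we have $s_1(\hat K)\ge czA^{-C}$ with probability at least $1-\varepsilon$.

*Proof.* Evaluate all potentials at $\hat K$. The weights $p_i$ decrease in $s_i$, so $\bar s\le d^{-1}\sum_is_i$ and $\mathbb E\bar s\le C$. For $\varphi\ge1$ we have $-1\le\ell_\varphi\le s_1$. Hence (5) and (9) give
$$\mathbb E\,\frac{\delta+(\Lambda_\varphi)_-}{\bar s}\le C\varphi .$$
Define $\Theta(\varphi)=\int_0^{\Lambda_\varphi}(\delta+t_-)^{-1}dt$. The last bound says that $\mathbb E[1/\Theta'(\varphi)]\le C\varphi$.

Let $\varphi_0=2A\delta/(\varepsilon z)$. By Markov's inequality and (8), with probability at least $1-\varepsilon/2$,
$$\Theta(\varphi_0)\ge-\log(1+2A/\varepsilon).$$
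For $\varphi_1=e^L\varphi_0$, Cauchy–Schwarz gives
$$L^2\le\big(\Theta(\varphi_1)-\Theta(\varphi_0)\big)\int_{\varphi_0}^{\varphi_1}\frac{d\varphi}{\varphi^2\Theta'(\varphi)} .$$
The integral has expectation at most $CL$. Thus $\Theta(\varphi_1)-\Theta(\varphi_0)\ge cL$ with probability at least $1-\varepsilon/2$. Choose $L=C(1+\log A)$ with $C$ large. On both events $\Theta(\varphi_1)\ge1$, so $\Lambda_{\varphi_1}\ge\delta$ and $s_1\ge\delta/\varphi_1$. ∎

**Theorem 2 (Spectral concentration at typical steps).** Let $T\ge1/h$ and let $\tau$ be a uniform step. Then
$$\mathbb E\,N_{K_\tau}(z)^2\le Cz^{2\beta}\qquad\text{for all }z\ge n^{-2}.$$
Moreover, for every $\varepsilon\in(0,1)$,
$$\mathbb P\Big(s_1(K_\tau)\ge c\,\delta^{\pi/\arccos(-1/\kappa)}\Big)\ge1-\varepsilon .$$

*Proof.* For $z\in[n^{-2},1]$, let $F=\frac1{n(1-\alpha)}\sum_i(s_i+z)^{1-\alpha}$. This function is nonnegative, admissible and $n^2$-Lipschitz, and $\mathbb EF(K_T)\le C$. Lemmas 1 and 6 give
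$$\mathcal A_kF\ge\frac{N_K(z)^2}{4(2z)^{2\beta}}-\frac1n\sum_i\frac{b+s_i}{(s_i+z)^\alpha}.$$
Let $M$ be the supremum of $z^{-\beta}(\mathbb EN_{\hat K}(z)^2)^{1/2}$ over $[n^{-2},1]$, which is finite. By (1) and $\beta>\alpha$, the subtracted term has expectation at most $C(1+M)$ at $\hat K$. So (5) gives $M^2\le C(1+M)$, and $M\le C$. Since $N_{K_\tau}(z)\le N_{\hat K}(2z)\le1$, the first claim follows.

Next take $z=\delta^\gamma\in[n^{-2},\delta]$. By (1) and $\beta<1$,
$$\mathbb EG_{\hat K}(z)\le Cz^{\beta-1}=C\delta/z .$$
Apply Lemma 7 and use $s_1(K_\tau)\ge s_1(\hat K)-\rho$. ∎

### 4.5 Optimality of the Exponents

**Theorem 3 (Extremal noise).** Let $\delta\le1/2$ and $c_0=(\log2)/4000$, and let $h$ be sufficiently small given $n,d,\kappa$. Each of the following holds for some training process with $K_0=B_k=0$, $|\xi_k|\le\sqrt{\kappa dh}$ and $\operatorname{rank}\xi_k\le2$.

(a) At every step $k\ge(\log n)/h$,
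$$\mathbb P\big(s_1(K_k)>C\delta^\gamma\big)\le\frac C{(n-d)\delta^{2\gamma}} .$$

(b) At a prescribed step $k_*\ge(\log n+8\kappa)/h$,
$$\mathbb P\big(s_1(K_{k_*})>C\delta^{c_0\sqrt\kappa}\big)\le\frac C{(n-d)\delta^{2c_0\sqrt\kappa}} .$$

The proof is in Appendix B. For fixed $\delta$, both probabilities vanish as $n\to\infty$. Hence the least singular value bound in Theorem 2 is optimal up to its constant, and the order $\sqrt\kappa$ of the exponent in Theorem 1 is optimal. In particular, for large $\kappa$ the two theorems cannot be merged.

### 4.6 Discussions

#### 4.6.1 Pure MLPs

The gradient of one sample is a sum of rank-one matrices, one for each token. The updates in Theorem 3 have the rank of a two-token gradient. With a single token, the anomalous exponent disappears.

**Theorem 4 (Single-token gradients).** In the setting of Theorem 2, suppose that $n-d\ge\kappa+1$. Suppose also that, given the past, $hB_k+\xi_k$ is a sum of $m$ i.i.d. matrices of rank at most one. Then
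$$\mathbb P\Big(s_1(K_\tau)\ge\frac{c\,\delta}{\log^C(e/\delta)}\Big)\ge1-\varepsilon .$$

*Proof.* For $z\in[\delta,1]$, put $Q=(K^\top K+z^2I)^{-1}$, $P=QK^\top$ and $F=-\frac1{2n}\log\det Q$. This function is admissible and $n$-Lipschitz, and
$$nD^2F[X,X]=\operatorname{tr}\big(QX^\top(I-KP)X\big)-\operatorname{tr}\big((PX)^2\big).$$
The first quadratic form is positive semi-definite, with trace $(n-d+z^2\operatorname{tr}Q)\operatorname{tr}Q$.

The form $\mathcal Q(X)=\operatorname{tr}((PX)^2)-(\operatorname{tr}PX)^2$ vanishes on matrices of rank at most one. Therefore $\mathbb E_k\mathcal Q(\xi_k)=-h^2\mathcal Q(B_k)/m$. We have $|\mathcal Q(B_k)|\le2b^2n|P|^2$ and $|P|^2\le\operatorname{tr}Q$. So (2) and the smallness of $h$ give
$$\mathbb E_k\operatorname{tr}\big((P\xi_k)^2\big)\le(\kappa+1)\frac hn\operatorname{tr}Q .$$
It follows that
$$\mathcal A_kF\ge\frac{z^2(\operatorname{tr}Q)^2}{2n^2}-2bG_K(z)-1\ge\frac{N_K(z)^2}{8z^2}-2bG_K(z)-1 .$$
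Let $M$ be the supremum of $z^{-1}(\mathbb EN_{\hat K}(z)^2)^{1/2}$ over $[\delta,1]$. The right side of (5) is at most $C\log(e/\delta)$. With (1), we obtain $M^2\le C(1+M)\log(e/\delta)$. Hence $M\le C\log(e/\delta)$ and $\mathbb EG_{\hat K}(\delta)\le C\log^2(e/\delta)$. Apply Lemma 7 with $z=\delta$ and subtract $\rho$. ∎

#### 4.6.2 Mini-batch SGD with Large Steps

Independence within a batch removes the restriction on $h$ from Theorem 1. Consider SGD with learning rate $\eta_{\rm lr}$, weight decay $w$ and batch size $m$:
$$K_{t+1}=(1-h)K_t-\frac{\eta_{\rm lr}}m\sum_{l=1}^m\Gamma_{t,l},\qquad h=\eta_{\rm lr}w\le\frac12 .$$

**Corollary 1 (Batch Dependence Model).** Given the past, let the sample gradients $\Gamma_{t,l}$ be i.i.d., with mean $\bar\Gamma_t$ and covariance between $\sigma^2I$ and $\kappa\sigma^2I$. Put $a_0=\sigma\sqrt{\eta_{\rm lr}n/(mw)}$. Suppose that
$$\|K_0\|\le ba_0,\qquad\|\bar\Gamma_t\|\le bwa_0,\qquad|\Gamma_{t,l}-\bar\Gamma_t|\le n^2\sigma,\qquad m/h\ge n^C .$$
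Then, with probability at least $1-Cn(mT)^2e^{-c(n-d)}$,
$$\frac{s_d(K_t)}{s_1(K_t)}\le C\delta^{-400\sqrt\kappa}\qquad\text{for all }C/h\le t\le T.$$

*Proof.* Define $h'$ by $(1-h')^m=1-h$, so that $h/m\le h'\le2h/m$. Split each update of $\sqrt2K_t/a_0$ into $m$ steps of size $h'$. In the $l$-th step use
$$B=-\frac{\sqrt2\,\bar\Gamma_t}{wa_0},\qquad\xi=-(1-h')^{l-m}\,\frac{\sqrt2\,\eta_{\rm lr}}{ma_0}(\Gamma_{t,l}-\bar\Gamma_t).$$
These steps compose exactly to the original update. They form a training process with small steps and parameters $(8\kappa,\sqrt2b)$. Apply Theorem 1. ∎

On this event, $\eta^\top KK^\top\eta\ge c\delta^{800\sqrt\kappa}\|K\|^2|\Pi\eta|^2$ for every $\eta$, where $\Pi$ projects onto the column space of $K$. This extends to the course of training the inequality that Peng et al. (2023) establish at initialization. For their wide MLPs, $\Pi$ is the identity.

## 5 Conclusion

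We proved spectral concentration under arbitrary dependence between batches, and determined the worst-case effect of that dependence on the least singular value.

The results have limits. Condition (2) concerns the conditional covariance of the whole gradient, whereas Peng et al. measure marginal covariances of its two factors. We have not verified (2) on trained networks, and our constants are too large to predict observed ratios. The processes of Theorem 3 are not derived from a particular loss. Determining the exact exponent at a prescribed step, and allowing a few directions of very large noise, remain open.

## Appendix A. Proof of Lemmas

**One step.** Let $F$ be admissible and $L$-Lipschitz. Put $\tilde F(K)=\mathbb E_ZF(K+Z)$, so that $|\tilde F-F|\le L\rho$. Moving derivatives onto the density of $Z$ gives
$$\|D^2\tilde F\|\le CLn^2/\rho,\qquad\|D^3\tilde F\|\le CLn^4/\rho^2 .$$

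The rank-deficient matrices form a variety of codimension $n-d+1\ge2$, so generic segments avoid them. By continuity, $F$ plus a large multiple of $|K|^2$ is convex everywhere. The singular part of its distributional Hessian is therefore positive semi-definite, and
$$D^2\tilde F(K)\succeq\mathbb E_ZD^2F(K+Z).$$

Write $Y_k=\tilde F(K_k)$, $\Delta_k=Y_{k+1}-Y_k$ and $e_k=CLn^5\rho(1+|K_k|^2)$. Taylor's formula, together with $h,|\xi_k|\le\rho^4$ and $\mathbb E_k|\xi_k|^2\le\kappa dh$, gives
$$\begin{gathered}\mathbb E_k\Delta_k\ge h\,\mathbb E_Z\mathcal A_kF(K_k+Z)-he_k,\qquad|\Delta_k|\le e_k,\\ (\operatorname{Var}_k\Delta_k)^{1/2}\le\sqrt{\kappa h/n}\,|\nabla\tilde F(K_k)|+\sqrt h\,e_k .\end{gathered}\tag{10}$$
In the first bound, the cubic remainder costs $CLn^5\rho^2h$, the second-order terms involving $B_k-K_k$ cost $CLn^3\rho^3h(1+|K_k|^2)$, and replacing $B_k-K_k$ by $B_k-K_k-Z$ costs $L\rho h$.

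*Proof of Lemma 2.* The matrix $K_k$ is a convex combination of $K_0,B_0,\dots,B_{k-1}$, plus
$$M_k=\sum_{j<k}(1-h)^{k-1-j}\xi_j .$$
By (2), $\mathbb E|M_k|^2\le\kappa d$. For unit vectors $x,y$, the martingale sum $x^\top M_ky$ has total conditional variance at most $\kappa/n$ and increments at most $1/n$. Freedman's inequality bounds its probability of exceeding $t$ by $\exp(-nt^2/(2\kappa+2t/3))$. At $t=6\sqrt\kappa$ this is at most $e^{-6n}$. Two $1/4$-nets contain at most $81^n$ pairs, so $\|M_k\|\le12\sqrt\kappa$ except with probability $e^{-n}$.

For (5), sum the first bound of (10) over $k<T$, take expectations and divide by $hT\ge1$. The errors total at most $1$ for small $\rho$. ∎

*Proof of Lemma 3.* Choose $\rho$ so that $2L\rho\le a$, and so that $|\Delta_k|\le\min(a,1/n)$ whenever $K_k\in\mathcal G$. Call step $k$ *critical* if $K_k\in\mathcal G$ and $Y_k\le l+3a$. At such a step the hypotheses hold almost everywhere on the $\rho$-ball around $K_k$. For small $\rho$, (10) gives
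$$\mathbb E_k\Delta_k\ge\kappa\mu h,\qquad\operatorname{Var}_k\Delta_k\le2\kappa\mu h/n .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E_ke^{-n\Delta_k/4}\le e^{-n\mu h/8}$. Hence, for fixed $k'<k$ and any $t$,
$$\mathbb P\big(k',\dots,k-1\text{ are critical and }Y_k-Y_{k'}\le t\big)\le e^{nt/4-n\mu h(k-k')/8}.\tag{11}$$

Suppose that the process stays in $\mathcal G$ on $[k_0,T]$, but $F(K_k)<l$ for some $k\in[k_0+16/(\mu h),T]$. Then $Y_k<l+a$. There are two cases.

- All steps $k_0,\dots,k-1$ are critical. Since $Y_k-Y_{k_0}\le4$, (11) bounds the probability by $e^{-n}$.
- There is a last non-critical step $k'-1<k$. Then $Y_{k'}\ge l+2a$, so $k'<k$ and $Y_k-Y_{k'}\le-a$. Now (11) gives $e^{-na/4}$.

A union bound over $k$ and $k'$ finishes the proof. ∎

## Appendix B. Proof of Theorem 3

For symmetric couplings $c_{ij}(t)\in[1,\kappa]$ that are piecewise constant with finitely many switches, consider
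$$\dot x_i=-x_i+\frac1{2n}\Big[\sum_{j\ne i}\Big(\frac{c_{ij}}{x_i-x_j}+\frac1{x_i+x_j}\Big)+\frac{n-d}{x_i}\Big]\tag{12}$$
on the chamber $0<x_1<\dots<x_d$. Between switches, this is the gradient flow of
$$\frac{|x|^2}2-\frac1{2n}\Big[\sum_{i<j}\big(c_{ij}\log(x_j-x_i)+\log(x_i+x_j)\big)+(n-d)\sum_i\log x_i\Big].$$
This energy diverges at infinity and at the boundary. So it has a minimizer, and every solution stays in a compact subset of the chamber.

**Lemma 8 (Steering the spectrum).** For any solution of (12) and all sufficiently small $h$, there is a process of the kind described in Theorem 3 with
$$\mathbb E|s(K_k)-x(kh)|^2\le(1-h)^k|x(0)|^2+2 .$$

*Proof.* At step $k$, fix singular frames of $K_k$. Choose a uniform element $E$ of the corresponding singular basis and a uniform sign, and set $\xi_k=\pm\sqrt{c_Edh}\,E$. For $E=S_{ij}$, let $c_E$ be the average of $c_{ij}$ over $[kh,(k+1)h]$. Otherwise let $c_E=1$. Then (2) holds and $\operatorname{rank}\xi_k\le2$.

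Let $X$ have the frames of $K_k$ and singular values $x(kh)$. Then
$$D_k:=|s(K_k)-x(kh)|=|K_k-X| .$$
Let $X'$ have the frames of $X+\xi_k$ and singular values $x((k+1)h)$, and put $W=X+\xi_k-X'$.

A move along some $E_{ii}$ leaves the frames of $X$ unchanged, and such a move has probability $1/n$. Any other move changes the frames by $O(\sqrt h)$ and the singular values by $O(h)$. By (3) and (12),
$$\mathbb E_k\,s(X+\xi_k)=x((k+1)h)+h\,x(kh)+O(h^{3/2}).$$
Consequently $\mathbb E_kW=hX+O(h^{3/2})$ and $\mathbb E_k|W|^2\le h+O(h^2)$. By orthogonal invariance, the implied constants depend only on $n,d,\kappa$ and the compact set containing the solution.

Finally, $K_{k+1}-X'=(1-h)(K_k-X)+(W-hX)$. Mirsky's inequality gives, for small $h$,
$$\mathbb E_kD_{k+1}^2\le(1-h)^2D_k^2+O(h^{3/2})D_k+h+O(h^2)\le(1-h)D_k^2+2h .$$
Iterating proves the lemma. ∎

Start (12) at a minimizer $x$ of the energy with all $c_{ij}=\kappa$. Stationarity means that
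$$2n\sum_ix_ip_i=I(x;p)\qquad\text{for every }p\in\mathbb R^d.\tag{13}$$
Taking $p=x$ gives $|x|^2\le\kappa d/2$, and hence $x_{\lceil d/2\rceil}\le\sqrt\kappa$.

For $kh\ge\log n$, the bound in Lemma 8 is at most $3\kappa$. If at least $(n-d)/2$ coordinates of $x(kh)$ are at most $y$, Markov's inequality gives
$$\mathbb P\big(s_1(K_k)>2y\big)\le\frac{6\kappa}{(n-d)y^2}.\tag{14}$$
It remains to analyze the deterministic system.

*Proof of (a).* Keep all $c_{ij}=\kappa$, so that $x$ is constant. Write $N_x$ for its counting function. By (14), it suffices to show that $N_x(C\delta^\gamma)\ge\delta/2$. We may assume that $\delta$ is small, because $N_x(\sqrt\kappa)\ge1/4$.

Lemma 6 and (13), with $p_i=(x_i+z)^{-\alpha}$, give
$$N_x(z)\le Cz^\beta\qquad(z>0).\tag{15}$$

For the reverse direction, fix $y>0$ and put
$$p_i=\frac{x_i}{x_i^2+y^2},\qquad u=\frac1n\sum_ip_i,\qquad v=\frac1n\sum_i\frac y{x_i^2+y^2}.$$
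The term of $I(x;p)$ indexed by $i,j$ is
$$\frac{(\kappa+1)y^2-(\kappa-1)x_ix_j}{(x_i^2+y^2)(x_j^2+y^2)} .$$
By (13), $I(x;p)\ge0$. Restoring the diagonal and using $1/n\le\delta$, we obtain
$$(\kappa-1)u^2\le(\kappa+1)v^2+\Big(\frac{\kappa-1}n+2\delta\Big)\frac vy\le(\kappa+1)\Big(v+\frac\delta{2y}\Big)^2.\tag{16}$$

Define
$$g(\zeta)=\frac1n\sum_i\frac1{x_i+\zeta}+\frac\delta{2\zeta},\qquad\text{so that}\qquad g(\mathrm iy)=u-\mathrm i\Big(v+\frac\delta{2y}\Big).$$
Since $(\kappa-1)/(\kappa+1)=\cot^2(\pi\beta/2)$, (16) says that $-\arg g(\mathrm iy)\ge(1-\beta)\pi/2$.

In the first quadrant $\operatorname{Re}g>0$, so $\chi=-\arg g-(1-\beta)\arg\zeta$ is bounded and harmonic there. It vanishes on the positive real axis and is nonnegative on the positive imaginary axis. By the maximum principle, $\chi\ge0$. Its inward normal derivative on the real axis is therefore nonnegative. By the Cauchy–Riemann equations, $z^{1-\beta}g(z)$ is nonincreasing for $z>0$.

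We have $g(1)\ge c$. So for $z\le1$ and any $y>0$, (15) and a dyadic sum give
$$cz^\beta\le zg(z)\le N_x(y)+Czy^{\beta-1}+\delta/2 .$$
Choose $z$ with $cz^\beta=2\delta$. Then choose $y$ to be a large constant multiple of $z$, so that $Czy^{\beta-1}\le\delta$. This gives $N_x(y)\ge\delta/2$ with $y\le C\delta^\gamma$. ∎

*Proof of (b).* If $\sqrt\kappa<4000$, then $c_0\sqrt\kappa<\gamma$ and (a) applies. Assume $\sqrt\kappa\ge4000$. We may also assume $n-d\ge\sqrt\kappa$, since otherwise the claim is vacuous for large $C$.

We compress a core of small coordinates by expelling a thin shell from it. Suppose that $x_q\le r$ for some $q\ge n-d$, and put $q'=q-\lceil1104q/\sqrt\kappa\rceil$. Set $c_{ij}=\kappa$ for $i\le q'<j\le q$, and $c_{ij}=1$ for all other pairs. We claim that $x_{q'}\le r/2$ at some moment within time $r^2n/q$.

For $i\le q$, the interactions with $j>q$ in (12) are negative. Hence $\lambda_i=x_i^2$ satisfies
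$$n\dot\lambda_i\le2q+\sum_{j\le q,\ j\ne i}\frac{c_{ij}x_i}{x_i-x_j}.$$
For $e\in\{q,q'\}$ and $\omega>0$, define an upper barrier $H>\lambda_e$ by
$$\sum_{i\le e}r_i=\frac e\omega,\qquad r_i=\frac1{H-\lambda_i},$$
and put $p_i=r_i^2/\sum_{j\le e}r_j^2$. Then $H\le\lambda_e+\omega$ and $\dot H=\sum_ip_i\dot\lambda_i$. By Cauchy–Schwarz, $\sum_ip_i\lambda_i\ge H-\omega$.

A pair $i<j\le e$ contributes to $n\dot H$ the amount
$$c_{ij}\frac{p_jx_j-p_ix_i}{x_j-x_i}=c_{ij}\big[p_i+x_j(x_i+x_j)(p_ir_j+p_jr_i)\big].$$
These contributions total at most $q(1+2H/\omega)\max_{i<j\le e}c_{ij}$.

First take $e=q$ and $\omega=\kappa r^2$. Initially $H\le2\kappa r^2$, and $n\dot H\le q(3\kappa+2H/r^2)$. By Grönwall's inequality, $H\le26\kappa r^2$ for time $r^2n/q$. Thus $x_q\le6\sqrt\kappa\,r$ throughout that interval.

Next take $e=q'$ and $\omega=r^2/16$. Initially $H\le17r^2/16$. While $r^2/4\le H\le2r^2$, we have
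$$\sum_ip_ix_i\ge\frac{H-\omega}{\sqrt H}\ge\frac{3r}8,$$
and therefore
$$n\dot H\le2q+65q-\kappa(q-q')\frac{3r/8}{6\sqrt\kappa\,r}\le-2q .$$
So $H\le r^2/4$ at some moment within the allotted time, which proves the claim.

Begin at the equilibrium, with $q=\lceil d/2\rceil\ge n/4$ and $r=\sqrt\kappa$. Repeat the compression while $q\ge n-d$. Each stage halves $r$, and multiplies $q$ by at least
$$1-\frac{2000}{\sqrt\kappa}\ge\max\Big(\frac12,\ e^{-4000/\sqrt\kappa}\Big).$$
There are therefore at least $\frac{\sqrt\kappa}{4000}\log\frac1{4\delta}$ stages. At the end,
$$q\ge\frac{n-d}2,\qquad x_q\le\sqrt\kappa\,(4\delta)^{c_0\sqrt\kappa}.$$
The allotted durations start from at most $4\kappa$ and at least halve at each stage, so the total duration is at most $8\kappa$. Hold the equilibrium until the moment that makes the last stage end at time $k_*h$. Then (14) proves (b). ∎
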